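# A short proof that three memory states can make U-shapes necessary

Claude

*Autonomous unpublished manuscript*

**Keywords:** Learning from positive data; U-shaped learning; bounded memory

## Abstract

A learner exhibits a *U-shape* when it gives up a correct conjecture and later has to recover it. Case and Kötzing showed that some class of languages is learnable with three memory states, while no fixed finite number of states suffices to learn it without U-shapes. Their proof uses a self-learning class and the Operator Recursion Theorem.

We give a short proof with an explicit class. The three-state learner is a 3 × 3 table. The lower bound consists of one counting lemma and a diagonalization over a single bit. Unlike the original learner, ours is total and runs in linear time.

A similar diagonalization removes the recursion theorems from the proof of Case and Kötzing's companion result on memoryless feedback learning.

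## 1. Introduction

Section 1.1 recalls the problem and its history. Section 1.2 explains the method and what it owes to earlier work, and Section 1.3 lists the results.

### 1.1. U-shaped learning

In Gold's model [6], a learner reads an enumeration of a language and must converge to a grammar for it. Children acquiring a language sometimes pass from correct to incorrect usage and back, and one may ask whether such a detour is ever unavoidable; see the survey [2]. For Gold's learners, which remember all their data, it can always be avoided [1].

Carlucci, Case, Jain and Stephan [3] studied the question for learners that know only the current datum and one of $n$ memory states. They proved that U-shapes are avoidable for $n\le 2$ and asked about larger $n$. Case and Kötzing [4,5] answered with a class that is learnable with three states but is not learnable without U-shapes for any $n$ [5, Theorem 3.3]. We know of no other proof of this theorem. The later study of Kötzing and Seidel [7] concerns learners with no fixed bound on the number of states.

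### 1.2. Presented techniques

We keep the overall plan of [5]. A learner with finitely many states is forced to be silent on the tail of a text, so it must be correct early. A second language then draws it away from the correct conjecture.

In [5] the languages that carry out this plan are built from the opposing learner. The Operator Recursion Theorem produces six functions and a program simultaneously, subject to three groups of constraints. The construction tracks the data on which the opponent enters a new state and searches for a quadruple satisfying six conditions. Further arguments show that this search halts and that the languages obtained belong to the class.

Here the languages are written down in advance. We ask one question about the opponent: *after reading $a_i$, does it make a conjecture on $b_i$?* For each answer there is a language that punishes that answer, and the value $\varphi_i(i)$ selects which of the two is in the class. It remains to let $i$ be a program that computes the answers.

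Both ingredients are classical. The case distinction on $\varphi_i(i)$ is the one behind Kleene's computably inseparable sets (see [8]). Our counting lemma is a form of the usual observation that equal states have equal futures, which also occurs at the end of the proof in [5]. Our contribution is a class for which these two ingredients suffice.

### 1.3. Memory-limited learning results

The main result is Theorem 3.3. It is [5, Theorem 3.3], strengthened so that the three-state learner is total and linear time computable. Remark 3.4 extends it to behaviorally correct opponents and to classes of infinite languages.

Theorem 4.2 is the separation for memoryless feedback learning [5, Theorem 4.2]. There we retain the shape of Case and Kötzing's languages and their way of exhibiting a U-shape. We dispense with the self-learning class, the restricted programming system and the Hybrid Operator Recursion Theorem. Sections 3 and 4 are independent of each other, and neither uses a result of [5].

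## 2. Mathematical preliminaries

Let $\mathbb N=\{0,1,2,\dots\}$. Fix an acceptable programming system $\varphi$ and a computable bijective coding $\langle\cdot,\cdot\rangle$ of pairs, extended to triples. We write $\downarrow$ for convergence. The number $e$ is an *index* for the computably enumerable (ce) set $W_e=\mathrm{dom}(\varphi_e)$.

We need two textbook facts [8].

- *S-m-n:* if the sets $A_i$ are ce uniformly in $i$, then there is a computable $p$ with $W_{p(i)}=A_i$ for all $i$.
- *Padding:* every partial computable function has infinitely many programs.

For the assertions about running time only, we adopt the convention of [5] that pairing, unpairing and s-m-n are linear time computable (see [9]). The function $p$ above can then be computed in linear time.

### 2.1. Computability-theoretic learning

A *language* is a ce set. A *text* for a set $L$ is an infinite sequence over $L\cup\{\#\}$ that lists every element of $L$; the symbol $\#$ is a pause. For a sequence $\sigma$, $\mathrm{content}(\sigma)$ is the set of numbers in $\sigma$. Juxtaposition denotes concatenation.

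A learner gives an initial output and then one output for each datum. An output is either a number, called a *conjecture*, or the symbol ?, which leaves the previous conjecture in force. In the latter case we call the learner *silent*. We write $h^*(\sigma)$ for the most recent conjecture, if any, of the learner $h$ after it has read $\sigma$.

We say that $h$ *learns* $L$ iff, on every text for $L$, all computations of $h$ halt and $h^*$ is eventually a fixed index for $L$. In particular, $h$ is then defined on all finite sequences over $L$.

A learner $h$ that learns $L$ has a *U-shape on $L$* iff there are finite sequences $\sigma,\tau$ over $L\cup\{\#\}$ with

$$W_{h^*(\sigma)}=L\neq W_{h^*(\sigma\tau)}. \tag{1}$$

The final return to $L$ is automatic, since $\sigma\tau$ extends to a text for $L$.

We consider the following kinds of learners.

- A $\mathbf{BMS}_n$-*learner* has states $0,\dots,n-1$, a fixed initial state and a fixed initial output. A partial computable function maps the current state and datum to an output and a new state.
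- An $\mathbf{MLR}_*$-*learner* has a fixed initial output and no memory. It runs a partial computable procedure on the current datum. Before giving its output, the procedure may ask finitely many adaptive queries of the form "did $y$ occur strictly earlier in the text?"
- An $\mathbf{MLF}_1$-*learner* is an $\mathbf{MLR}_*$-learner that asks at most one query per datum.

For each such kind $\beta$, $\mathbf{Txt}\beta\mathbf{Ex}$ is the collection of classes whose members are all learned by a single $\beta$-learner. The prefix $\mathbf{NU}$ requires that this learner have no U-shape on any member of the class. The prefix $\mathbf{LinF}$ requires that it be total and linear time computable.

## 3. Bounded memory states learning (BMS)

This section proves the main result, Theorem 3.3. We begin with the counting lemma. Intuitively, a fixed set $S$ of data, read from one of $n$ states, can lead a learner to announce at most $n$ final answers.

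**Lemma 3.1.** *Let $h$ be a $\mathbf{BMS}_n$-learner and let $S\subseteq\mathbb N$. There is a set $\mathcal X_S$ of at most $n$ languages with the following property. If $h$ learns $L=\mathrm{content}(\sigma)\cup S$ and $L\notin\mathcal X_S$, then $h$, having read $\sigma$, is silent throughout every sequence of data from $S$.*

**Proof.** Call a state $v$ *vocal* iff $h$, started in $v$, makes a conjecture on some datum of some finite sequence over $S$. For each vocal $v$, extend one such sequence to a text $T_v$ for $S$. If the run from $v$ on $T_v$ converges to a conjecture $e$, put $W_e$ into $\mathcal X_S$.

Suppose $h$ learns $L=\mathrm{content}(\sigma)\cup S$ and its state $v$ after $\sigma$ is vocal. Then $\sigma T_v$ is a text for $L$, and $h$ makes a conjecture while reading $T_v$. Its final conjecture is therefore that of the run from $v$ on $T_v$. Hence $L\in\mathcal X_S$. □

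Next we define the separating class.

**Definition 3.2.** Let $a_i=3i$, $b_i=3i+1$ and $c_i=3i+2$. Let $B=\{b_j\mid j\in\mathbb N\}$ and $C=\{c_j\mid j\in\mathbb N\}$. The class $\mathcal L$ consists of the following languages, for all $i\in\mathbb N$:

$$F_i=\{a_i,c_i\},\qquad\quad
L_i=\{a_i,b_i\}\cup\begin{cases}B,&\text{if }\varphi_i(i)\downarrow=1;\\ C,&\text{if }\varphi_i(i)\downarrow=0;\\ \emptyset,&\text{otherwise.}\end{cases}$$

The $L_i$ are pairwise distinct, since $a_i$ is the only multiple of 3 in $L_i$.

**Theorem 3.3.** *We have*

$$\mathcal L\in\mathbf{LinFTxtBMS}_3\mathbf{Ex}\setminus\bigcup_{n>0}\mathbf{NUTxtBMS}_n\mathbf{Ex}.$$

**Proof.** Both families are uniformly ce, so s-m-n gives $p,q$ with $W_{p(i)}=L_i$ and $W_{q(i)}=F_i$. Let $M$ start in state 0 with output ?. On pauses it is silent and keeps its state. Otherwise it follows the table below, whose entries are (output, new state).

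| State | on $a_j$ | on $b_j$ | on $c_j$ |
|---|---|---|---|
| 0 | $(p(j),\,0)$ | $(?,\,2)$ | $(q(j),\,1)$ |
| 1 | $(?,\,1)$ | $(p(j),\,2)$ | $(?,\,1)$ |
| 2 | $(p(j),\,2)$ | $(?,\,2)$ | $(?,\,2)$ |

This learner is total and linear time computable.

**Claim 1.** $M$ learns every language in $\mathcal L$.

*Proof of Claim 1.* On a text for $F_i$, the first $c_i$ makes $M$ output $q(i)$ and enter state 1, where it stays silent.

Now take a text for $L_i$ and consider its first datum from $B\cup C$. If this datum is in $B$, then $M$ never visits state 1. Its only conjecture is $p(i)$, which it makes on $a_i$. If the datum is in $C$, then $L_i=\{a_i,b_i\}\cup C$. So $M$ enters state 1, waits for $b_i$, outputs $p(i)$ and enters state 2. Every later conjecture is $p(i)$. □ (for Claim 1)

Let $n>0$, and let $h$ be any $\mathbf{BMS}_n$-learner that learns every language in $\mathcal L$.

**Claim 2.** There is an $i$ such that $L_i=\{a_i,b_i\}\cup C$ and $h^*(a_i)$ is an index for $L_i$.

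*Proof of Claim 2.* Define

$$d(i)=\begin{cases}0,&\text{if $h$, reading the sequence $a_i\,b_i$, is silent on $b_i$;}\\ 1,&\text{if it makes a conjecture on $b_i$.}\end{cases}$$

Since $h$ learns $L_i\supseteq\{a_i,b_i\}$ for every $i$, the function $d$ is total and computable. It has infinitely many programs, while the sets $\mathcal X_B$ and $\mathcal X_C$ from Lemma 3.1 are finite. So we can fix $i$ with

$$\varphi_i=d\quad\text{and}\quad L_i\notin\mathcal X_B\cup\mathcal X_C.$$

Suppose $d(i)=1$. Then $L_i=\{a_i\}\cup B$. By Lemma 3.1 with $\sigma=a_i$ and $S=B$, the learner $h$ is silent on $b_i$ after $a_i$. This contradicts $d(i)=1$.

Thus $d(i)=0$ and $L_i=\{a_i,b_i\}\cup C$. Consider the text $a_i\,b_i\,c_0\,c_1\,c_2\cdots$ for $L_i$. The learner is silent on $b_i$ because $d(i)=0$. It is silent on all later data by Lemma 3.1 with $\sigma=a_i\,b_i$ and $S=C$. Hence $h^*(a_i)$ is its final conjecture, which is an index for $L_i$. □ (for Claim 2)

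Take $i$ as in Claim 2. Since $h$ learns $F_i$ from the text $a_i\,c_i\,c_i\cdots$, there is a $k$ such that $h^*(a_i\,c_i^k)$ is an index for $F_i$. As $F_i$ is a proper subset of $L_i$, the sequences $\sigma=a_i$ and $\tau=c_i^k$ satisfy (1). So $h$ has a U-shape on $L_i$. □

The argument also gives two extensions.

**Remark 3.4.**

(i) The lower bound holds even if $h$ is only required to be *behaviorally correct*, meaning that on every text for a target language $h^*$ is eventually always correct, though possibly not constant. In Lemma 3.1, let $\mathcal X_S$ collect, for each vocal $v$, the language (if any) that the run from $v$ on $T_v$ names from some point on. The rest of the proof applies with "final conjecture" read up to equality of the languages named.

(ii) The separation also holds for a class of infinite languages. Use $4i$, $4i+1$, $4i+2$ for $a_i,b_i,c_i$, and add $Z=\{4j+3\mid j\in\mathbb N\}$ to every language. Let $M$ treat elements of $Z$ as pauses. In the lower bound, apply Lemma 3.1 to $B\cup Z$ and $C\cup Z$, and interleave $Z$ into the tails of the two texts used.

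## 4. Memoryless Feedback learning (MLF)

The same use of $\varphi_i(i)$ turns the languages in the proof of [5, Theorem 4.2] into an explicit class.

**Definition 4.1.** Let $u_i=2i$ and $x_{i,m,j}=2\langle i,m,j\rangle+1$. The class $\mathcal K$ consists of the following languages, for all $i,m\in\mathbb N$:

$$I_{i,m}=\{u_i\}\cup\{x_{i,m,j}\mid j\ge1\},$$

$$E_i=\{u_i\}\cup\begin{cases}\{x_{i,\ell,0},\dots,x_{i,\ell,k}\},&\text{if }\varphi_i(i)\downarrow=\langle \ell,k\rangle;\\ \emptyset,&\text{if $\varphi_i(i)$ diverges.}\end{cases}$$

**Theorem 4.2.** *We have*

$$\mathcal K\in\mathbf{LinFTxtMLF}_1\mathbf{Ex}\setminus\mathbf{NUTxtMLR}_*\mathbf{Ex}.$$

**Proof.** By s-m-n, take $p,q$ with $W_{p(i)}=E_i$ and $W_{q(i,m)}=I_{i,m}$. Let $M$ be silent initially and on pauses, and let it otherwise act as follows.

- On $u_i$: be silent if $u_i$ occurred earlier, and output $p(i)$ otherwise.
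- On $x_{i,m,j}$: output $p(i)$ if $j=0$ or $x_{i,m,0}$ occurred earlier, and output $q(i,m)$ otherwise.

This takes at most one query and linear time. On a text for $I_{i,m}$, $M$ outputs $p(i)$ once, $q(i,m)$ infinitely often, and no other conjecture. If $E_i=\{u_i\}$, then $M$ outputs $p(i)$ on the first $u_i$ and is otherwise silent. If $E_i$ contains $x_{i,\ell,0}$, then $M$ outputs $p(i)$ on that datum and makes no different conjecture afterwards. So $M$ learns every language in $\mathcal K$.

Let $h$ be any $\mathbf{MLR}_*$-learner that learns every language in $\mathcal K$. On the constant text $u_i^\infty$, each step of $h$ after the second repeats the second, since the datum and the set of earlier data are the same.

Define a partial computable function $g$ as follows. On input $i$, run $h$ on $u_i\,u_i$. If $h$ is silent on both data, diverge. Otherwise take the least $m$ such that no $x_{i,m,j}$ was queried in these two steps. Search, by dovetailing, for a $k$ with

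$$x_{i,m,k+1}\in W_{h^*(u_i\,u_i\,x_{i,m,1}\cdots x_{i,m,k})}, \tag{2}$$

and return $\langle m,k\rangle$. The search succeeds because $h$ learns $I_{i,m}$.

By padding, fix a program $i$ for $g$ such that the initial output of $h$ is not an index for $\{u_i\}$. If $h$ were silent on both data of $u_i\,u_i$, then $E_i=\{u_i\}$ and $h$ would fail on the text $u_i^\infty$. Hence $h$ makes a conjecture on one of them, and $g(i)\downarrow=\langle m,k\rangle$. Writing $x_j$ for $x_{i,m,j}$, we have $E_i=\{u_i,x_0,\dots,x_k\}$.

Consider the text $x_0\cdots x_k\,u_i^\infty$ for $E_i$. By the choice of $m$, the learner processes the occurrences of $u_i$ exactly as it does on $u_i^\infty$. Its final conjecture is thus $h^*(u_i\,u_i)$, which is therefore an index for $E_i$. By (2), the language named by $h^*(u_i\,u_i\,x_1\cdots x_k)$ contains $x_{k+1}\notin E_i$. So $h$ has a U-shape on $E_i$. □

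## 5. Some known results and open problems

Table 1 places the two theorems among the known results. Here $\mathbf{BMS}_*$ allows any finite number of states on each text, with no common bound.

**Table 1.** Whether forbidding U-shapes reduces learning power.

| Learners | Power reduced? | Source |
|---|---|---|
| $\mathbf{BMS}_1$, $\mathbf{BMS}_2$ | No | [3] |
| $\mathbf{BMS}_n$, $n\ge3$ | Yes, even if any fixed number of states is added | [5]; Theorem 3.3 |
| $\mathbf{BMS}_*$ | No | [5]; see also [7] |
| $\mathbf{MLF}_1$ | Yes, even if arbitrarily many adaptive queries are added | [5]; Theorem 4.2 |

By the first row, the number three in Theorem 3.3 is optimal. We have not revisited the results of [5] on syntactic U-shapes.

The lower bound in Theorem 3.3 uses the computability of $h$ only to obtain a program for $d$. We leave open whether some class separates the two criteria when learners need not be computable.
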